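\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ann}{\mathbb{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Robust Non-Termination of Real Quadratic Loops\\ is $\Sigma^0_2$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
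\maketitle

\begin{abstract}
We consider loops that iterate a quadratic map of $\R^n$ while the state lies in the cube $[-1,1]^n$.
Such a loop is robustly non-terminating if it has an infinite run for every sufficiently small perturbation of its coefficients.
We show that, for rational coefficients and every sufficiently large fixed $n$, this property is $\Sigma^0_2$-complete.
It is thus strictly harder than exact non-termination, which is in $\Pi^0_1$.
More generally, in sufficiently large dimension, the parameter sets on which rational affine families of quadratic loops are robustly non-terminating are exactly the open sets that can be enumerated with an oracle for the halting problem.
As an application we obtain a line segment of loops, all but one of them robust, such that every sound partial algorithm diverges on a whole subsegment.
\end{abstract}

\section{Introduction}

When the coefficients of a program come from measurements, a termination analysis is informative only if its verdict also holds for all nearby coefficients.
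There is a long-standing expectation that such robust verdicts are also easier to obtain than exact ones \cite{Fra99,AB01,BB23}.
Neumann and Tembo \cite{NT26} studied them for the loops of Tiwari \cite{Tiw04}, which have a linear or affine update and a polyhedral guard.
They gave algorithms that decide termination on every robust instance with real coefficients, characterised the robust instances, and showed that almost every instance is robust.
Here we determine the complexity of robustness for updates of degree two.
In large dimension, the robust problem turns out to be strictly harder than the exact one.

Let $\cQ_n$ be the space of polynomial maps $f \colon \R^n \to \R^n$ of degree at most two, identified with their coefficient vectors.
We call $f$ \emph{trapped} if some orbit $x, f(x), f^2(x), \dots$ lies entirely in $[-1,1]^n$, and \emph{escaping} otherwise.
The \emph{Quadratic Universal Escape Problem} asks which of the two is the case.
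We use the terminology of \cite{Neu21,NT26}.
An instance is a \emph{boundary instance} if it lies on the boundary of the set of trapped instances in $\cQ_n$, and is \emph{robust} otherwise.
A \emph{sound partial algorithm} reads approximations to the coefficients and may run forever, but never answers incorrectly.
The problem is \emph{maximally partially decidable} if some sound partial algorithm halts on all robust instances.

By compactness, escaping instances are robust and can be recognised in finite time.
In particular, the trapped instances with rational coefficients form a $\Pi^0_1$ set.
Our first result places the robust trapped instances one level higher.

\begin{theorem}\label{thm:complete}
The following hold for every sufficiently large $n$.
\begin{enumerate}
\item The set of robust trapped instances in $\cQ_n$ with rational coefficients is $\Sigma^0_2$-complete. So is the set of all robust instances with rational coefficients.
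\item The Quadratic Universal Escape Problem in dimension $n$ is maximally partially decidable relative to an oracle if and only if this oracle computes the halting problem.
\end{enumerate}
\end{theorem}

Thus an oracle for the exact termination problem does not suffice to decide whether a given rational loop is robust.

Theorem \ref{thm:complete} follows from a description of all the shapes that the set of robust trapped instances can take in a family.
A \emph{rational affine family} is a map
$\lambda \mapsto f_\lambda = g_0 + \lambda_1 g_1 + \dots + \lambda_m g_m$
on $[0,1]^m$, where $g_0,\dots,g_m \in \cQ_n$ have rational coefficients.
Robustness of $f_\lambda$ always refers to perturbations in all of $\cQ_n$.
A subset of $[0,1]^m$ is \emph{$\emptyset'$-open} if it is the trace on $[0,1]^m$ of a union of open rational boxes that can be enumerated with an oracle for the halting problem.

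We also use a stronger form of robustness, defined in Section \ref{sec:loops}.
A \emph{stably trapped} instance keeps a trapped orbit under every continuous perturbation that is uniformly small enough on the cube, even if the perturbation changes at each step.

\begin{theorem}\label{thm:char}
For every $m \geq 1$ and all sufficiently large $n$, depending only on $m$, the following are equivalent for a set $U \subseteq [0,1]^m$.
\begin{enumerate}
\item $U$ is $\emptyset'$-open.
\item There is a rational affine family in $\cQ_n$ such that $f_\lambda$ is a robust trapped instance if and only if $\lambda \in U$.
\item There is a rational affine family in $\cQ_n$ such that $f_\lambda$ is stably trapped for $\lambda \in U$ and a boundary instance for $\lambda \notin U$.
\end{enumerate}
\end{theorem}

The third item makes our lower bounds independent of the perturbation model.
They persist if we allow perturbations of higher degree, or arbitrary continuous ones.
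They also persist in the format of \cite{NT26}, where the guard is an open polyhedron whose facets may be perturbed.

The algorithms of \cite{NT26} halt almost everywhere.
Along a line of quadratic loops this can be impossible, even if the line contains just one boundary instance.

\begin{theorem}\label{thm:size}
For every sufficiently large $n$ there are a rational affine family $(f_\lambda)_{\lambda \in [0,1]}$ in $\cQ_n$ and a point $\lambda^* \in (0,1)$ such that:
\begin{enumerate}
\item $f_\lambda$ is stably trapped for all $\lambda \neq \lambda^*$.
\item Every sound partial algorithm diverges on $f_\lambda$ for all $\lambda$ in some open interval around $\lambda^*$. The interval depends on the algorithm.
\end{enumerate}
\end{theorem}

Our dimensions are large, and we make no claim about small $n$.
We also leave open whether the boundary instances have measure zero in the full space $\cQ_n$.

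The closest positive result for non-linear maps is due to Neumann \cite{Neu25}, who showed that escape of a \emph{single} point under a continuous map is maximally partially decidable.
The closest negative result is due to Franek and Kr\v{c}\'al \cite{FK15}.
They use an undecidable problem of homotopy theory to show that robust solvability of piecewise linear equations is undecidable.
Their instances grow in size, and the hardness they establish is that of the halting problem.
In our setting both degree and dimension are fixed, and robust solvability of polynomial equations is decidable by quantifier elimination.
On unbounded state spaces, Moosbrugger \cite{Moo26} proved exact halting of polynomial loops undecidable, and Gra\c{c}a and Zhong \cite{GZ23} constructed robustly non-computable basins of attraction.
Noise leads to the second level of the arithmetical hierarchy also for the stochastic Turing machines of Asarin and Collins \cite{AC05}.

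Our proof has three parts.
First, we confine a point to a neighbourhood of a simplicial complex, with an exit at one vertex.
If the complex is not contractible, some orbit never exits.
This is an argument in the style of Wa\.zewski and Conley \cite{Con78}, and contractibility is undecidable by Novikov's theorem \cite{VKF74}.
Second, we add variables that are inactive in the given instance.
An arbitrarily small perturbation of bounded degree turns them into a controller that carries out any prescribed contraction of the complex.
The underlying approximation result adapts the use of pulses and equidistribution in Boshernitzan's universal formulae \cite{Bos86}; see also \cite{Yar21}.
Third, we place infinitely many complexes into one loop, by giving it attractors at the solutions of a Diophantine equation.
Detecting integers by an oscillating function is an idea familiar from Richardson \cite{Ric68}.
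This third part is responsible for the passage from $\Pi^0_1$ to $\Sigma^0_2$.

The paper is organised as follows.
Section \ref{sec:prelim} collects background.
Section \ref{sec:recognise} proves the upper bounds and derives Theorem \ref{thm:complete} from Theorem \ref{thm:char}.
Section \ref{sec:approx} contains the approximation lemmas.
Sections \ref{sec:plant}, \ref{sec:control}, and \ref{sec:select} carry out the three parts above.
We combine them in Section \ref{sec:assembly} and reduce the degree to two in Section \ref{sec:quadratic}, which completes the proof of Theorem \ref{thm:char}.
Theorem \ref{thm:size} is proved in Section \ref{sec:size}.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm.
Inequalities between vectors are componentwise.
We identify $\C$ with $\R^2$, and a polynomial in complex variables means a polynomial in their real and imaginary parts.
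In an update rule, a prime marks the new value of a variable.

\subsection{Computability}

A point of $\R^k$ is presented to an algorithm by a \emph{name}, that is, a nested sequence of open rational boxes which contain the point and whose diameters tend to zero.
A set is \emph{effectively open} if it is the union of a computably enumerable (c.e.) set of open rational boxes.
An algorithm that halts has read only finitely many boxes.
Hence the instances for which a sound partial algorithm halts on some name form an effectively open set without boundary instances.

By Post's theorem \cite{Soa87}, a subset of $\N$ is c.e.\ relative to the halting problem if and only if it is in $\Sigma^0_2$.
For every $\emptyset'$-open $U \subseteq [0,1]^m$ there are therefore computable sequences of open rational boxes $I_j \subseteq (-2,2)^m$ and Turing machines $M_j$ with
\begin{equation}\label{eq:normalform}
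U = [0,1]^m \cap \bigcup \{ I_j \mid M_j \text{ does not halt} \}.
\end{equation}

We use the following uniform version of the Davis--Putnam--Robinson--Matiyasevich theorem.
It results from applying the usual version to a universal c.e.\ set.

\begin{theorem}[\cite{Mat93}]\label{thm:dprm}
For every $p$ there are $k > p$ and $d \geq 1$ such that every c.e.\ subset of $\Z^{p+1}$ is the projection, to the first $p+1$ coordinates, of the set of integer zeros of an integer polynomial in $k$ variables of degree at most $d$.
\end{theorem}

\subsection{Simplicial Complexes}

A \emph{complex} is a finite non-empty simplicial complex of dimension at most five.
Simplices are closed.

\begin{theorem}[Novikov, see \cite{VKF74} and {\cite[\S6.2, \S7.1]{Poo14}}]\label{thm:novikov}
From a Turing machine one can compute a triangulated homology $5$-sphere which is simply connected if and only if the machine halts.
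\end{theorem}

Deleting the interior of a $5$-simplex leaves an acyclic complex with the same fundamental group.
The theorems of Hurewicz and Whitehead \cite{Hat02} then give:

\begin{corollary}\label{cor:novikov}
From a Turing machine one can compute a complex which is contractible if and only if the machine halts.
\end{corollary}

Given a complex $X_0$, we join a new vertex $o$ to a vertex $o'$ of $X_0$ by an edge $E$.
The complex $X = X_0 \cup E$ is homotopy equivalent to $X_0$.
Placing the vertices on the moment curve and rescaling, we realise $X$ with rational vertices in the ball of radius $1/4$ about $0 \in \R^{11}$.

\begin{lemma}\label{lem:snap}
From $X_0$ one can compute a rational $r \in (0,1/100)$ with $\dist(o,X_0) > 5r$ and a continuous map $S \colon \R^{11} \to \R^{11}$ such that $S(x) \in \Delta$ for every simplex $\Delta$ of $X$ with $\dist(x,\Delta) \leq 5r$.
\end{lemma}
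\begin{proof}
For a vertex $v$, let $F_v$ be the union of all simplices that do not contain $v$.
These compact sets have empty intersection.
We can thus find $r$ with $\max_v \dist(x,F_v) > 5r$ for all $x$.
For $x = o$ this says $\dist(o,X_0) > 5r$.
Put $b_v(x) = \max\{0, \dist(x,F_v) - 5r\}$ and $S(x) = \sum_v b_v(x) v / \sum_v b_v(x)$.
If $\dist(x,\Delta) \leq 5r$ and $v \notin \Delta$, then $\Delta \subseteq F_v$ and so $b_v(x) = 0$.
\end{proof}

\subsection{Polynomial Loops}\label{sec:loops}

A \emph{loop} is a pair $(F,G)$ of polynomial maps $F \colon \R^k \to \R^k$ and $G \colon \R^k \to \R^l$ whose \emph{guard} $\{w \mid G(w) \geq 0\}$ lies in $[-2,2]^k$.
Its \emph{size} is the maximum of $k$, $l$, and the degrees.
It is \emph{trapped} if some orbit of $F$ lies in the guard, and \emph{escaping} otherwise.
An instance $f \in \cQ_n$ is a loop with the guard polynomials $1 \pm x_i$.

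A \emph{$\delta$-pseudo-orbit} is a sequence with $|w_{t+1} - F(w_t)| \leq \delta$ for all $t$.
We call $(F,G)$ \emph{stably trapped} if there are a compact set $I \subseteq \R^k$ and $\delta > 0$ with the following property:
if $w_t \colon I \to \R^k$ are continuous maps with $w_0(a) = a$ and $|w_{t+1}(a) - F(w_t(a))| \leq \delta$ for all $a$ and $t$, then some $a \in I$ satisfies $G_i(w_t(a)) \geq \delta$ for all $i$ and $t$.

Suppose that $f \in \cQ_n$ is stably trapped, and that $g_0,g_1,\dots$ are continuous maps within $\delta$ of $f$ on the cube.
Let $\operatorname{pr}$ be the nearest-point projection onto the cube.
Applying the maps $f + (g_t - f) \circ \operatorname{pr}$ in turn to $I$ produces a family $(w_t)$ as above.
Hence some sequence with $x_{t+1} = g_t(x_t)$ stays in $[-1+\delta,1-\delta]^n$.
In particular, $f$ is a robust trapped instance.

\section{Recognising Robust Instances}\label{sec:recognise}

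\begin{proposition}\label{prop:upper}
The escaping instances form an effectively open subset of $\cQ_n$.
The robust trapped instances form a set that is effectively open relative to the halting problem.
\end{proposition}
\begin{proof}
Let $V_T$ be the set of all $f$ for which no $x$ has $x, f(x), \dots, f^T(x) \in [-1,1]^n$.
By compactness, each $V_T$ is open and $\bigcup_T V_T$ is the set of escaping instances.
By Tarski's theorem we can decide whether a rational box is contained in $V_T$, and whether it is disjoint from $V_T$.
This gives the first claim.
The robust trapped instances are the union of those open rational boxes that are disjoint from every $V_T$, which is a $\Pi^0_1$ condition on the box.
\end{proof}

Taking preimages proves the implication $(2) \Rightarrow (1)$ of Theorem \ref{thm:char}.
The implication $(3) \Rightarrow (2)$ follows from Section \ref{sec:loops}.
It remains to prove $(1) \Rightarrow (3)$.

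\begin{proof}[Proof of Theorem \ref{thm:complete} from Theorem \ref{thm:char}]
By Proposition \ref{prop:upper}, both sets in the first item are in $\Sigma^0_2$, and a halting oracle yields a sound algorithm that halts on all robust instances.
Let $A \subseteq \N$ be $\Sigma^0_2$-complete.
The set $U = \bigcup_{e \in A} (2^{-e-1},2^{-e})$ is $\emptyset'$-open.
Take a family as in Theorem \ref{thm:char}(3).
The rational instance with parameter $3 \cdot 2^{-e-2}$ is robust trapped if $e \in A$, and is not robust otherwise.
This proves hardness.
If the problem is maximally partially decidable relative to some oracle, then $A$ is c.e.\ relative to it.
The same then holds for the halting problem and for its complement, so the oracle computes the halting problem.
\end{proof}

\section{Approximation Lemmas}\label{sec:approx}

We show that polynomial systems of a fixed size can evaluate any continuous function of a slowly varying input to any accuracy.
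We begin in continuous time.

A \emph{circuit} with input $\xi \in \R^l$ has complex variables $V = (Z_1,\dots,Z_a,Y_1,\dots,Y_b)$, a polynomial \emph{output} $O(\xi,V)$, and equations $\dot V = P(\xi,V)$ of the form
\[
\dot Z_j = i \omega_j Z_j, \qquad \dot Y_j = A_j - (\kappa_j + i C_j) Y_j .
\]
Here $\omega_j \in \R$ and $\kappa_j > 0$ are constants, while $A_j$ and $C_j$ are polynomials in $\xi, Z, Y_1,\dots,Y_{j-1}$, with $C_j$ real-valued.
We call the $Z_j$ \emph{rotors} and the $Y_j$ \emph{cells}.
The \emph{size} of the circuit is the maximum of $a$, $b$, $\deg P$, and $\deg O$.

A solution is \emph{steady} if it is defined and bounded on $(-\infty,0]$ and has $|Z_j| = 1$ for all $j$.
A steady solution satisfies $|Y_j| \leq \sup |A_j| / \kappa_j$.
Hence, for inputs in a compact set, all steady solutions obey a common bound, even if the input varies with time.
The circuit \emph{$\eta$-computes} a continuous function $g$ on a compact set $Q$ if $|O(\xi,V(0)) - g(\xi)| < \eta$ for every constant input $\xi \in Q$ and every steady solution $V$.
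By translation, this bound then holds at all negative times too.

\begin{lemma}\label{lem:stability}
Suppose that a circuit $\eta$-computes $g$ on $Q$, and let $R > 0$.
There are $T, \nu > 0$ such that $|O(\xi,V(0)) - g(\xi)| < \eta$ for every $\xi \in Q$ and every Lipschitz curve $V$ on $[-T,0]$ with $|V| \leq R$, with $\bigl| |Z_j(0)| - 1 \bigr| \leq \nu$ for all $j$, and with $|\dot V - P(\xi,V)| \leq \nu$ almost everywhere.
\end{lemma}
\begin{proof}
Otherwise there are counterexamples $(\xi_N,V_N)$ for $T = N$ and $\nu = 1/N$.
The curves are uniformly bounded and uniformly Lipschitz.
By the Arzel\`a--Ascoli theorem, a subsequence converges to an input $\xi \in Q$ and a steady solution $V$ with $|O(\xi,V(0)) - g(\xi)| \geq \eta$, a contradiction.
\end{proof}

We will use the Bessel function $J_0(\xi) = \frac{1}{2\pi}\int_0^{2\pi} e^{i \xi \sin\phi}\,d\phi$.
It is real-valued, with $|J_0|, |J_0'| \leq 1$.
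Its standard asymptotic expansion \cite[\S7.21]{Wat44} gives
\begin{equation}\label{eq:bessel}
\pi \xi J_0(\xi)^2 = 1 + \sin 2\xi + O(1/\xi) \qquad (\xi \to +\infty).
\end{equation}
The function $K(\xi,\theta) = \int_0^\theta \bigl(e^{i\xi\sin\phi} - J_0(\xi)\bigr)\,d\phi$ is $2\pi$-periodic in $\theta$.
It satisfies $|K|, |\partial_\xi K| \leq 2\pi$ and $|\partial_\theta^2 K| \leq |\xi|$.

\begin{lemma}\label{lem:universal}
For all $l, l'$ there is $s$ such that, for every continuous $g \colon \R^l \to \R^{l'}$, every compact $Q$, and every $\eta > 0$, some circuit of size at most $s$ $\eta$-computes $g$ on $Q$.
\end{lemma}
\begin{proof}
Say that $g$ has \emph{complexity} at most $s$ if it satisfies the conclusion for all $Q$ and $\eta$.
This property passes to locally uniform limits.
A polynomial has complexity at most its degree.
The following operations increase complexity by an amount that depends only on the given complexities.

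\emph{Pairing and composition.}
For pairing, we place two circuits side by side.
For $g_2 \circ g_1$, first choose a circuit for $g_2$ on $g_1(Q)$.
Let $R$ bound its steady solutions for inputs within distance $1$ of $g_1(Q)$, and take $\nu$ from Lemma \ref{lem:stability}.
Now substitute for its input the output of a circuit for $g_1$.
If the latter is accurate enough, the vector field and the output of the circuit for $g_2$ differ by less than $\nu$ and $\eta$, respectively, from those for the constant input $g_1(\xi)$.
The combined circuit then $2\eta$-computes $g_2 \circ g_1$.

\emph{Averaging.}
Let $g(\xi,u)$ be real-valued and let $\bar g(\xi) = \frac{1}{2\pi}\int_0^{2\pi} g(\xi,\cos\theta)\,d\theta$.
Take a circuit that $\eta$-computes $g$ on $Q \times [-1,1]$.
Add a rotor $Z = e^{i\theta}$ of frequency $\omega > 0$ and substitute $\Re Z$ for $u$.
For small $\omega$, Lemma \ref{lem:stability} shows that the output $O$ of a steady solution is always within $\eta$ of $g(\xi,\cos\theta)$.
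Add a cell $\dot Y = \kappa (O - Y)$, so that $Y(0) = \kappa \int_{-\infty}^0 e^{\kappa t} O \,dt$.
For small $\kappa/\omega$ this is within $2\eta$ of $\bar g(\xi)$.

We need two basic functions.
The cell $\dot Y = 1 - (1 + i\xi) Y$ with output $\Re Y$ computes $1/(1+\xi^2)$.
Next, consider
\[
\dot Z = iZ, \qquad \dot Y = \kappa - (\kappa + i \xi \Re Z) Y .
\]
Write $Z = e^{i\theta}$ and $W = e^{i\xi\sin\theta} Y$.
Then $\dot W = \kappa (e^{i\xi\sin\theta} - W)$, so $\cE = W - J_0(\xi) - \kappa K(\xi,\theta)$ satisfies $\dot\cE = -\kappa\cE - \kappa^2 K$.
A steady solution therefore has $|W - J_0(\xi)| \leq 4\pi\kappa$.
With the output $|Y|^2$, we see that $J_0^2$ has finite complexity.
By \eqref{eq:bessel}, $\sin\xi$ is the locally uniform limit of $\pi\xi_N J_0(\xi_N)^2 - 1$, where $\xi_N = \xi/2 + \pi N$.
So $\sin$ has finite complexity.

Put $\psi(u) = \sin(u+2)$.
For real parameters $C, \beta, \beta_0,\dots,\beta_l$ let
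\[
\Gamma(\xi,u) = C \sin(\beta\psi(u)) \, \sin\Bigl( C\sin(\beta_0\psi(u)) + C\sum_{i=1}^l \xi_i \sin(\beta_i\psi(u)) \Bigr).
\]
For $L > 0$ and an integer $N \geq 1$, the complexity of
\[
\xi \mapsto \frac{1}{\pi}\int_{-1}^1 \frac{L}{1 + L^2\cos^2(\pi N u)}\, \frac{\Gamma(\xi,u)}{\sqrt{1-u^2}}\,du
\]
is bounded in terms of $l$ alone, by the operations above.
As $L \to \infty$, the first factor concentrates a mass of $1/N$ at each point $u_j = (j + \frac12)/N$ with $-N \leq j < N$, and tends to zero uniformly away from these points.
The same bound thus holds for the complexity of
\[
\xi \mapsto \sum_j \frac{\Gamma(\xi,u_j)}{\pi N \sqrt{1-u_j^2}} .
\]
The numbers $u_j + 2$ are distinct positive integer multiples of $1/(2N)$, and $e^{i/(2N)}$ is transcendental by Lindemann's theorem.
Hence the numbers $\psi(u_j)$ are linearly independent over $\mathbb{Q}$.
By Kronecker's theorem, the vectors $(\sin(\beta\psi(u_j)))_j$ with $\beta \in \R$ are dense in $[-1,1]^{2N}$.
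We may choose $C, \beta, \beta_0, \dots, \beta_l$ independently, so the bound holds for every finite sum $\sum_j w_j \sin(c_{j0} + c_j \cdot \xi)$.
By the Stone--Weierstrass theorem it holds for every continuous real-valued function.
Pairing gives the claim.
\end{proof}

From now on, let $Q = [-2,2]^{23}$ and fix $s$ as in Lemma \ref{lem:universal} for $l = 23$ and $l' = 12$.
We may assume that circuits have exactly $s$ rotors and $s$ cells.
Unused inputs and outputs will be omitted from the notation.

To pass to discrete time, let $\Ann = \{z \in \C \mid \frac12 \leq |z| \leq \frac54\}$ and
\[
\cN(z) = \tfrac12 (3 - |z|^2) z, \qquad \cD(y) = (1 - |y|^{2s+2}) y .
\]
The map $\cD$ sends the closed unit ball of any Euclidean space into its interior.
On $\Ann$, the map $\cN$ preserves the argument and satisfies
\begin{equation}\label{eq:newton}
1 - |\cN(z)| = \tfrac12 (1 - |z|)^2 (2 + |z|) \leq \tfrac58 \bigl|1 - |z|\bigr| .
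\end{equation}
So it sends $\Ann$ into its interior.
Let $\tau$ be small and let $\omega_t = O(\tau)$ be real.
By \eqref{eq:newton}, a sequence in $\Ann$ with $z_{t+1} = \cN((1 + i\omega_t) z_t) + O(\tau^2)$ satisfies
\begin{equation}\label{eq:rotor}
|z_t| = 1 + O(\tau^2), \qquad \arg z_{t+1} = \arg z_t + \omega_t + O(\tau^2)
\end{equation}
after a number of steps that does not depend on the sequence.

Let $\cB$ be the product of $s$ copies of $\Ann$ and $s$ closed unit discs.
We write its points as $v = (z,y)$.
Let $\Phi_0$ apply $\cN$ to each $z_j$ and $\cD$ to each $y_j$.
Given a circuit and $\rho > 0$, put $\tau = \rho^{s+1}$ and define $\Phi_\rho(\xi,z,y) = (z',y')$ by
\[
z_j' = \cN((1 + i\tau\omega_j) z_j), \qquad
y_j' = \cD(y_j) + \tau\rho\, P_j(\xi,z,y/\rho),
\]
where $P_j$ is the right-hand side for $Y_j$.
Put $O_\rho(\xi,z,y) = O(\xi,z,y/\rho)$.
As $\rho \to 0$, the coefficients of $\Phi_\rho$ tend to those of $\Phi_0$, whatever the circuit is.

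\begin{lemma}\label{lem:discrete}
Let $g \colon Q \to \R^{12}$ be continuous and let $\eta > 0$.
There are a circuit and $\nu > 0$ such that, for every sufficiently small $\rho$, there is $T \geq 1$ with the following property.
If $\xi_0,\dots,\xi_T \in Q$ and $v_0,\dots,v_T \in \cB$ satisfy
\[
|\xi_{t+1} - \xi_t| \leq \nu\tau, \qquad |v_{t+1} - \Phi_\rho(\xi_t,v_t)| \leq \rho\tau^2 \qquad (t < T),
\]
then $|O_\rho(\xi_T,v_T) - g(\xi_T)| < \eta$.
\end{lemma}
\begin{proof}
Take a circuit that $\eta$-computes $g$ on $Q$, and put $Y = y/\rho$.
We claim that, after a number of steps depending only on $\rho$, each $Y_j$ obeys a bound independent of $\rho$.
Suppose that this holds for $Y_1,\dots,Y_{j-1}$.
Then $|A_j|, |C_j| \leq M$ for some $M$ independent of $\rho$.
For small $\tau$ and all $c \in [0,1]$ we have $|c - \tau(\kappa_j + iC_j)| \leq 1 - \tau\kappa_j/2$, by convexity in $c$.
Taking $c = 1 - |y_j|^{2s+2}$ gives
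\[
|Y_j'| \leq (1 - \tau\kappa_j/2) |Y_j| + \tau (M+1).
\]
As $|Y_j| \leq 1/\rho$ throughout, the claim follows.

From then on we have $|y_j|^{2s+2} = O(\tau^2)$.
Together with \eqref{eq:rotor}, this shows that $V = (z,Y)$ satisfies $V_{t+1} = V_t + \tau P(\xi_t,V_t) + O(\tau^2)$.
Interpolate linearly, placing $V_t$ at time $(t-T)\tau$.
On a time interval $[-T_0,0]$ of fixed length, the resulting curve solves $\dot V = P(\xi_T,V)$ up to an error $O(\tau + \nu T_0)$.
So Lemma \ref{lem:stability} applies if $\nu$ and $\rho$ are small and $T$ is large.
\end{proof}

\begin{corollary}\label{cor:effective}
Given a computable $g \colon Q \to \R^{12}$ and a rational $\eta > 0$, one can compute rational polynomial maps $\Phi, O$ of degree at most $2s+3$, a rational $\nu > 0$, and $T \geq 1$ such that:
\begin{enumerate}
\item The coefficients of $\Phi - \Phi_0$ lie in $(-1,1)$, and $\Phi(Q \times \cB)$ lies in the interior of $\cB$.
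\item If $\xi_t \in Q$ and $v_t \in \cB$ satisfy $|\xi_{t+1} - \xi_t| \leq \nu$ and $|v_{t+1} - \Phi(\xi_t,v_t)| \leq \nu$ for $t < T$, then $|O(\xi_T,v_T) - g(\xi_T)| < \eta$.
\end{enumerate}
\end{corollary}
\begin{proof}
Such data exist: apply Lemma \ref{lem:discrete} with $\eta/2$, approximate the coefficients by rationals, and decrease the tolerances.
Both conditions quantify an effectively open property universally over a computably compact set.
They are hence semidecidable, and an exhaustive search succeeds.
\end{proof}

\section{Trapped Orbits from Non-Contractible Complexes}\label{sec:plant}

Fix a complex $X_0$, and let $X$, $o$, $r$, and $S$ be as in Lemma \ref{lem:snap}.
We construct a system with a position $x \in \R^{11}$ and a control $u = (q,\mu) \in [-2,2]^{11} \times [-2,2]$.
For small $\mu$, the position is held near a simplex.
For large $\mu$, it is pulled towards $q$, unless it is about to leave $X$ or is close to $o$.

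Let $\Lambda(x,\mu) \in [0,1]$ be a product of three computable cut-off functions such that
\begin{align*}
\Lambda &= 0 \quad\text{if } \mu \leq \tfrac18 \text{ or } \dist(x,X) \geq 2r \text{ or } |x-o| \leq 2r,\\
\Lambda &= 1 \quad\text{if } \mu \geq \tfrac38 \text{ and } \dist(x,X) \leq r \text{ and } |x-o| \geq 3r.
\end{align*}
Put
\[
g(x,u) = \Lambda q + (1-\Lambda) S(x), \qquad
\varphi(x) = \min\{4r - \dist(x,X),\; |x-o| - r\}.
\]
Apply Corollary \ref{cor:effective} to $(g,\varphi)$ with $\eta = r/100$.
This yields $\Phi$, $O = (O_1,O_2)$, $\nu$, and $T$.
Let $\cW = \{x \mid |x| \leq 1\} \times \cB$, with points $w = (x,v)$.
The \emph{plant} of $X_0$ is the pair of polynomial maps
\[
\Pi(w,u) = \bigl(x + h(O_1(x,u,v) - x),\; \Phi(x,u,v)\bigr), \qquad
\Gamma(w,u) = h O_2(x,u,v).
\]
We choose the rational $h \in (0,1)$ so small that $h(O_1 - x)$ and $hO_2$ have all coefficients in $(-1,1)$, and that $h|O_1 - x| \leq \min\{\nu,r\}/4$ on $\cW \times [-2,2]^{12}$.
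We then choose a rational \emph{tolerance} $0 < \delta \leq \min\{hr/100, \nu/4\}$ such that the $2\delta$-neighbourhood of $\Phi(Q \times \cB)$ lies in $\cB$.
All these data can be computed from $X_0$.
The space $\cW$ and the bound on the degrees do not depend on $X_0$.

A \emph{run} is a sequence $(w_t,u_t)$ in $\cW \times [-2,2]^{12}$ with
\begin{equation}\label{eq:run}
|u_{t+1} - u_t| \leq \delta, \qquad |w_{t+1} - \Pi(w_t,u_t)| \leq \delta .
\end{equation}
Along a run we have $|x_{t+1} - x_t| \leq \min\{\nu,r\}/2$, so Corollary \ref{cor:effective} applies to any $T$ consecutive steps.
For $t \geq T$ we obtain
\begin{equation}\label{eq:test}
|\Gamma(w_t,u_t) - h\varphi(x_t)| \leq hr/100
\end{equation}
and $|x_{t+1} - (1-h)x_t - h g(x_t,u_t)| \leq hr/50$.
The distance to a convex set $C$ is a convex function, so
\begin{equation}\label{eq:convex}
\dist(g(x_t,u_t),C) \leq \frac{r}{50}
\;\Longrightarrow\;
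\dist(x_{t+1},C) \leq (1-h)\dist(x_t,C) + \frac{hr}{25}.
\end{equation}
These estimates do not use that $w_{t+1} \in \cW$.

Let $\mathbf{1} = (1,\dots,1) \in \R^{12}$.
For $x \in X$ put $\iota(x) = (x,v)$, where $v$ results from applying $\Phi(x,\mathbf{1},\cdot)$ exactly $T$ times to a fixed element of $\cB$.
The map $\iota$ is continuous and injective.
If $w_0 \in \iota(X)$ and $u_0 = \mathbf{1}$, we can prepend these $T$ steps when we apply Corollary \ref{cor:effective}.
In this case \eqref{eq:test} and \eqref{eq:convex} hold for all $t \geq 0$.

\begin{proposition}\label{prop:trapped}
Let $w_t$ and $u_t$ be continuous maps on $X$ with $w_0 = \iota$, $u_0 = \mathbf{1}$, and $u_t \in [-2,2]^{12}$.
Assume that \eqref{eq:run} holds wherever $w_t \in \cW$.
Then all values of all $w_t$ have distance at least $\delta$ from the complement of $\cW$.
If $X_0$ is not contractible, then at some point of $X$ we have $\Gamma(w_t,u_t) \geq hr/2$ for all $t$.
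\end{proposition}
\begin{proof}
We prove the first claim by induction, together with the bound $\dist(x_t,X) \leq 3r$.
For the component $v_t$, the claim follows from the choice of $\delta$.
For $x_t$, it follows from this bound.
If $\dist(x_t,X) \leq 2r$, the bound persists because the step has length at most $r$.
Otherwise $\Lambda = 0$, so $g(x_t,u_t) = S(x_t)$ lies in a simplex nearest to $x_t$.
The bound then persists by \eqref{eq:convex}.

If $|x_t - o| \leq 2r$, then $g(x_t,u_t) = o$, and \eqref{eq:convex} gives $|x_{t+1} - o| \leq 2r$.
Suppose that at every point of $X$ we have $|x_t - o| < 2r$ for some $t$.
By compactness there is then a single $t_1$ with $|x_{t_1} - o| \leq 2r$ on all of $X$.
So $S \circ x_{t_1}$ is constant.
Now $S$ maps the $5r$-neighbourhood of $X$ into $X$.
Hence $S((1-\theta)x_t + \theta x_{t+1})$, for $0 \leq \theta \leq 1$, is a homotopy in $X$ from $S \circ x_t$ to $S \circ x_{t+1}$.
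The map $S \circ x_0$ sends each simplex into itself, so it is homotopic to the identity.
It follows that $X$ is contractible.

Thus, if $X_0$ is not contractible, some point of $X$ has $|x_t - o| \geq 2r$ for all $t$.
At this point $\varphi(x_t) \geq r$, and \eqref{eq:test} gives the second claim.
\end{proof}

\section{Escaping Perturbations from Contractible Complexes}\label{sec:control}

The control will be supplied by further variables $\psi = (z,y,v,\tilde v,\zeta)$ in
\[
\cC = \Ann \times \{y \in \R^{11} \mid |y| \leq 1\} \times \cB \times \cB \times \Ann^{12},
\]
through $u = \Re\zeta$.
Let $\Psi_0$ apply $\cN$ to each factor $\Ann$ and $\cD$ to each ball and disc.
It maps $\cC$ into its interior.
We first show that a small perturbation of $\Psi_0$ can run a clock $\theta$, store an average $\bar x$ of the position, and output any continuous function of the two.

\begin{lemma}\label{lem:controller}
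Let $\chi \colon \R \to [0,\infty)$ and $\Upsilon \colon \R^{11} \times \R \to [-\frac12,\frac12]^{12}$ be continuous and $L$-periodic in the last argument, and let $\eta > 0$.
There are $\omega \in (0,\eta)$ and a polynomial map $\Psi(x,\psi)$ of degree at most $3s+3$, with coefficients within $\eta$ of those of $\Psi_0$, that have the following property.
If $|x_t| \leq 1$, $\psi_t \in \cC$, and $\psi_{t+1} = \Psi(x_t,\psi_t)$ for all $t$, then there are $\theta_t \in \R$ and $\bar x_t \in \R^{11}$ such that for all large $t$:
\begin{enumerate}
\item $\omega/2 \leq \theta_{t+1} - \theta_t \leq 2\omega$;
\item $|\bar x_t| \leq 2$ and $|\bar x_{t+1} - \bar x_t - \omega\chi(\theta_t)(x_t - \bar x_t)| \leq \omega\eta$;
\item $u_t = \Re\zeta_t$ satisfies $|u_t - \Upsilon(\bar x_t,\theta_t)| \leq \eta$ and $|u_{t+1} - u_t| \leq \eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume $\eta \leq 1$ and let $\eta_1 = \eta/100$.
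At the cost of an error $\eta_1$, we may assume that $\Upsilon$ is Lipschitz for $|\bar x| \leq 2$.
We regard $\chi$ and $\Upsilon$ as functions of $z \in \Ann$ through $\theta = \frac{L}{2\pi}\arg z$, and extend them continuously to $Q$.
Apply Lemma \ref{lem:discrete} with accuracy $\eta_1$ to $\chi + 2\eta_1$ and to $\Upsilon$.
Call the resulting maps $(\Phi_\rho,O_\rho)$ and $(\tilde\Phi_\rho,\tilde O_\rho)$.
Put $\omega = \omega_0\tau$, where we first choose $\omega_0$ small and then $\rho$ small.
Define $\Psi$ by
\begin{align*}
z' &= \cN\bigl((1 + 2\pi i\omega/L) z\bigr), &
v' &= \Phi_\rho(z,v),\\
y' &= \cD(y) + \omega\, O_\rho(z,v)\,(\rho x - y), &
\tilde v' &= \tilde\Phi_\rho(y/\rho,z,\tilde v),\\
\zeta_j' &= \cN\bigl((1 + i\tau(\Re\zeta_j - \tilde O_{\rho,j}(y/\rho,z,\tilde v)))\,\zeta_j\bigr).
\end{align*}
The circuits have degree at most $s$ and $\tau = \rho^{s+1}$.
Hence $\Psi \to \Psi_0$ coefficientwise as $\rho \to 0$.
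All statements below hold for large $t$.

The first item follows from \eqref{eq:rotor}.
As $\omega_0$ is small, $z_t$ varies slowly enough for Lemma \ref{lem:discrete}.
So $\chi_t = O_\rho(z_t,v_t)$ lies between $\chi(\theta_t) + \eta_1$ and $\chi(\theta_t) + 3\eta_1$.
Put $\bar x_t = y_t/\rho$.
Then
\[
\bar x_{t+1} = (1 - |y_t|^{2s+2} - \omega\chi_t)\,\bar x_t + \omega\chi_t x_t .
\]
Since $\omega\chi_t \leq 1/2$, we get $|\bar x_{t+1}| \leq (1 - \omega\chi_t)|\bar x_t| + \omega\chi_t$.
So eventually $|\bar x_t| \leq 2$.
The error in the second item is then at most $9\omega\eta_1 + O(\tau^2) \leq \omega\eta$.

The pair $(\bar x_t,z_t)$ now moves by $O(\omega_0\tau)$ per step, with an implied constant independent of $\omega_0$ and $\rho$.
So $\tilde O_\rho$ is within $\eta_1$ of $\Upsilon(\bar x_t,\theta_t)$, and the latter moves by at most $\eta_1\tau$ per step.
Fix $j$.
Put $\alpha_t = \arg\zeta_{j,t}$ and $\beta_t = \arccos\Upsilon_j(\bar x_t,\theta_t) \in [\frac{\pi}{3},\frac{2\pi}{3}]$.
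By \eqref{eq:rotor},
\[
|\alpha_{t+1} - \alpha_t - \tau(\cos\alpha_t - \cos\beta_t)| \leq 2\eta_1\tau, \qquad
|\beta_{t+1} - \beta_t| \leq 2\eta_1\tau .
\]
The angles $\pm\beta_t$ divide the circle into two arcs.
If $\alpha_t$ has distance at least $10\eta_1$ from both angles, then $|\cos\alpha_t - \cos\beta_t| \geq 5\eta_1$.
In that case, measured along its arc, the distance from $\alpha_t$ to $\beta_t$ decreases and the distance to $-\beta_t$ increases, each by at least $\eta_1\tau$.
All steps have size $O(\tau)$.
So $\alpha_t$ either stays within $10\eta_1$ of $-\beta_t$ forever, or eventually stays within $11\eta_1$ of $\beta_t$.
Both angles have the same cosine, so in either case $|\Re\zeta_{j,t} - \cos\beta_t| \leq 12\eta_1$ for large $t$.
This gives the third item.
\end{proof}

\begin{proposition}\label{prop:steer}
Let finitely many contractible complexes be given.
There are polynomial maps $\Psi$ of degree at most $3s+3$, arbitrarily close to $\Psi_0$, such that the following holds for the plant $(\Pi,\Gamma)$ and tolerance $\delta$ of each of the complexes.
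There is no infinite sequence $(w_t,\psi_t)$ in $\cW \times \cC$ which satisfies, with $u_t = \Re\zeta_t$,
\[
\psi_{t+1} = \Psi(x_t,\psi_t), \qquad |w_{t+1} - \Pi(w_t,u_t)| \leq \delta, \qquad \Gamma(w_t,u_t) \geq -\delta .
\]
\end{proposition}
\begin{proof}
We reserve for each complex its own interval of length $6$ in a period of the clock, with gaps between the intervals.
We describe $\chi$ and $\Upsilon$ for one complex $X_0$, whose interval we take to be $[0,6]$.

A contractible complex strongly deformation retracts to each of its vertices \cite[Corollary 0.20]{Hat02}.
So there is a continuous map $H \colon X \times [0,6] \to X$ that acts as follows.
For $\theta \leq 3$ we have $H(p,\theta) = p$.
During $[3,4]$ it contracts $X_0$ within itself to $o'$, keeping $E$ fixed.
During $[4,5]$ it moves all points along $E$ to $o$, where they remain.

Let the last component of $\Upsilon$ be $0$ for $\theta \in [0,1]$ and $1/2$ for $\theta \in [2,6]$, for all $\bar x$.
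Let the other components equal $H(S(\bar x),\theta)$ whenever $\dist(\bar x,X) \leq 5r$.
Extend $\Upsilon$ by Tietze's theorem.
On $[0,6]$, let $\chi$ be supported in $[\frac12,1]$, with $3\exp(-\frac13\int_0^6\chi) \leq r/2$.
Apply Lemma \ref{lem:controller}, with $\eta$ small in terms of all these data and the plants.

Suppose that a sequence as in the statement exists for $X_0$.
Since $\eta \leq \delta$, a tail of it is a run.
By \eqref{eq:test}, for all large $t$ we have $\varphi(x_t) \geq -r/50$, and hence
\begin{equation}\label{eq:alive}
\dist(x_t,X) \leq 5r, \qquad |x_t - o| \geq r/2 .
\end{equation}
Consider a late passage of the clock through $[0,6]$.
It takes at most $13/\omega$ steps, and each half unit takes at least $1/(4\eta) - 1$ steps.
So whenever the conclusion of \eqref{eq:convex} holds for a fixed $C \subseteq X$ during half a unit, the distance to $C$ drops below $r/10$.
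It stays at most $r/10$ for as long as that conclusion holds.

\emph{Locating the position.}
At the start of the passage, $x_t$ is within $5r$ of a maximal simplex $\Delta$.
Either $\Delta = E$ or $\Delta \subseteq X_0$.
While $\theta_t \leq 1$ we have $\Lambda = 0$.
By Lemma \ref{lem:snap} and induction, \eqref{eq:convex} applies to $\Delta$ at each of these steps.
So $\dist(x_t,\Delta) \leq r/10$ for $\frac12 \leq \theta_t \leq 1$, and also at the first step $t_1$ with $\theta_{t_1} \geq 1$.
For the steps of the passage before $t_1$, Lemma \ref{lem:controller} gives
\[
\dist(\bar x_{t+1},\Delta) \leq (1 - \omega\chi(\theta_t))\dist(\bar x_t,\Delta) + \omega\chi(\theta_t)\frac{r}{10} + \omega\eta .
\]
The sum of $\omega\chi(\theta_t)$ over these steps is at least $\frac13\int_0^6\chi$.
Hence $\dist(\bar x_{t_1},\Delta) \leq r/2 + r/10 + 13\eta \leq r$, and so $p = S(\bar x_{t_1})$ lies in $\Delta$.

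For the rest of the passage, $\bar x_t$ stays within $13\eta$ of $\bar x_{t_1}$.
Put $p_t = H(p,\theta_t)$.
By uniform continuity of $H$ and $S$, the control $u_t = (q_t,\mu_t)$ satisfies
\[
|q_t - p_t| \leq r/50, \qquad |p_{t+1} - p_t| \leq hr/50, \qquad \mu_t \geq 3/8 \text{ if } \theta_t \geq 2 .
\]
If $x_t$ is within $r/10$ of a simplex $C$ that contains $p_t$, then $S(x_t) \in C$, so \eqref{eq:convex} applies to $C$ whatever the value of $\Lambda$.
Therefore $\dist(x_t,\Delta) \leq r/10$ for $1 \leq \theta_t \leq 3$.
If $\Delta = E$, this holds until the end of the passage.

\emph{Contracting the complex.}
Suppose that $\Delta \subseteq X_0$.
If $\theta_t \geq 2$ and $\dist(x_t,X_0) \leq r/10$, then $\Lambda = 1$, and \eqref{eq:convex} applies to $C = \{p_t\}$.
So $x_t$ comes within $r/10$ of $p_t = p$ during $[2,3]$.
The bound $|x_t - p_t| \leq r/10$ persists up to the first step with $\theta_t \geq 4$, because
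$(1-h)\frac{r}{10} + \frac{hr}{25} + \frac{hr}{50} \leq \frac{r}{10}$.
From that step on, $p_t \in E$.

\emph{Reaching the exit.}
In both cases, it follows that $\dist(x_t,E) \leq r/10$ for $4 \leq \theta_t \leq 6$.
For $\theta_t \geq 5$ we have $p_t = o$.
If $|x_t - o| \geq 3r$, then $\Lambda = 1$.
Otherwise $S(x_t) = o$.
So \eqref{eq:convex} applies to $C = \{o\}$ throughout $[5,6]$, and $x_t$ comes within $r/10$ of $o$.
This contradicts \eqref{eq:alive}.
\end{proof}

\section{Selecting among Infinitely Many Complexes}\label{sec:select}

We now construct one loop that can hold any of infinitely many prescribed vectors under small perturbations.
A small perturbation of its guard removes all but finitely many of the choices.

\begin{proposition}\label{prop:select}
Let $A_0, A_1, \ldots \subseteq (-2,2)^p$ be a computable sequence of open rational boxes.
There is a loop with rational coefficients, of size bounded in terms of $p$, whose variables include $\sigma \in \R$ and $a \in \R^p$ and whose guard includes the inequality $\sigma \geq 0$, such that:
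\begin{enumerate}
\item For every $j$ and every non-empty open $A \subseteq A_j$ there are a state and $\delta > 0$ such that, along every $\delta$-pseudo-orbit from this state, $a_t \in A$ and all guard polynomials are at least $\delta$.
\item For every $\sigma_1 > 0$ there is a finite set $J$ with the following property. For every orbit in the guard with $\sigma_t \geq \sigma_1$ for all $t$, there is $j \in J$ such that $a_t \in A_j$ for all large $t$.
\item Every $a \in [-2,2]^p$ extends to a fixed point in the guard.
\end{enumerate}
\end{proposition}
\begin{proof}
For $(N_0,\dots,N_p) \in \Z^{p+1}$ with $N_0 \geq 1$, let $B(N)$ be the box of all $a$ with $|a_i - N_i/N_0| \leq 2/N_0$ for $1 \leq i \leq p$.
The tuples for which $B(N)$ lies in some $A_j$ form a c.e.\ set.
Theorem \ref{thm:dprm} represents it by a polynomial in $N_0,\dots,N_{k-1}$.
Let $P(N_0,\dots,N_k)$ be its homogenisation of degree $d$.

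\emph{The loop.}
The real variables are $\sigma, c_0,\dots,c_k, a_1,\dots,a_p$.
The complex variables are $z$ and $Y_j^\pm$ for $j \in \{*,0,\dots,k\}$.
We abbreviate
\[
\eps = \sigma^{d+1}, \qquad \xi_* = 1/\eps, \qquad \xi_j = \xi_* + c_j/\sigma \quad (0 \leq j \leq k),
\]
and, for all $j$ including $*$,
\[
\xi_j^\pm = \xi_j \pm \tfrac12, \qquad b_j^\pm = \xi_j^\pm |Y_j^\pm|^2, \qquad \beta_j = b_j^+ - b_j^- .
\]
With $\gamma = 1 - \eps^{12}\beta_*/(d+1)$, the update is
\begin{gather*}
z' = \cN((1 + i\eps^6) z), \qquad
(Y_j^\pm)' = Y_j^\pm + \eps^8 (1 - Y_j^\pm) - i\eps^6 \xi_j^\pm (\Re z) Y_j^\pm,\\
\sigma' = \gamma\sigma, \qquad
c_j' = \gamma\bigl(c_j + \sigma\eps^{11}(\beta_j - \beta_*)\bigr), \qquad
a_i' = (1 - c_0) a_i + c_i .
\end{gather*}
It is polynomial because each $\eps\xi_j^\pm$ is.
The guard is
\begin{gather}
0 \leq \sigma \leq \sigma_0, \quad |c_j| \leq 1, \quad |a_i| \leq 2, \quad z \in \Ann, \quad |Y_j^\pm| \leq 2, \label{eq:g1}\\
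|\beta_j| \leq \sigma^d, \qquad b_j^+ + b_j^- \geq 2/3, \label{eq:g2}\\
3 \leq c_k/\sigma \leq 4, \qquad |P(c/\sigma)| \leq 1. \label{eq:g3}
\end{gather}
Here \eqref{eq:g2} and \eqref{eq:g3} are multiplied by $\sigma^{d+2}$.
This turns them into polynomial inequalities which hold trivially for $\sigma = 0$.
Setting $\sigma = 0$, $c = 0$, $z = 1$, and $Y = 0$ proves the third item.
Below, implied constants depend only on $P$, and the rational number $\sigma_0 > 0$ is small compared to them.

\emph{Estimates for one step.}
Consider a state with $\sigma > 0$ that satisfies \eqref{eq:g1}.
We allow an error of up to $\eps^{23}$ in the update.
All $\xi_j^\pm$ lie in $[1/(2\eps), 2/\eps]$, so $\beta_j = O(1/\eps)$.
Therefore $\eps' = \eps(1 + O(\eps^{11}))$ and
\begin{equation}\label{eq:xi}
\xi_j' = \xi_j + \eps^{11}\beta_j + O(\eps^{21}) = \xi_j + O(\eps^{10}).
\end{equation}
By \eqref{eq:newton}, the condition $\bigl||z| - 1\bigr| \leq \eps^{12}$ is preserved, and it is eventually attained along every orbit in \eqref{eq:g1} with $\inf_t \sigma_t > 0$.
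Assume that it holds, and let $\theta = \arg z$.
Then $\theta' = \theta + \eps^6 + O(\eps^{12})$.

Let $(\xi,Y)$ be one of the pairs $(\xi_j^\pm,Y_j^\pm)$.
Since $\eps^6\xi = O(\eps^5)$, we have
\[
e^{i\xi'\sin\theta'} = e^{i\xi\sin\theta}\bigl(1 + i\eps^6\xi\cos\theta + O(\eps^{10})\bigr).
\]
So $W = e^{i\xi\sin\theta} Y$ satisfies $W' = W + \eps^8(e^{i\xi\sin\theta} - W) + O(\eps^{10})$.
The bounds on $K$ and its derivatives give
\[
(\eps')^2 K(\xi',\theta') = \eps^2 K(\xi,\theta) + \eps^8\bigl(e^{i\xi\sin\theta} - J_0(\xi)\bigr) + O(\eps^{10}).
\]
Hence $\cE = W - J_0(\xi) - \eps^2 K(\xi,\theta)$ satisfies $\cE' = (1 - \eps^8)\cE + O(\eps^{10})$.
For some constant $C$ it follows that
\[
|\cE'|/(\eps')^2 \leq (1 - \eps^8/2)\,|\cE|/\eps^2 + C\eps^8 .
\]
Call the state \emph{calibrated} if $\bigl||z|-1\bigr| \leq \eps^{12}$ and $|\cE| \leq 3C\eps^2$ for all pairs.
We have shown that this property is preserved, and that it is eventually attained along every orbit in \eqref{eq:g1} with $\inf_t \sigma_t > 0$.
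In a calibrated state, $|Y|^2 = J_0(\xi)^2 + O(\eps^2)$.
So \eqref{eq:bessel} yields
\begin{equation}\label{eq:calibrated}
\begin{split}
\beta_j &= \tfrac{2}{\pi}\sin(1)\cos(2\xi_j) + O(\eps),\\
b_j^+ + b_j^- &= \tfrac{2}{\pi}\bigl(1 + \cos(1)\sin(2\xi_j)\bigr) + O(\eps).
\end{split}
\end{equation}
Note that $\frac{2}{\pi}(1 - \cos 1) < \frac23 < \frac{2}{\pi}(1 + \cos 1)$.

\emph{The second item.}
The orbit is eventually calibrated.
By \eqref{eq:g2} and \eqref{eq:calibrated}, each $\xi_j$ is then within $O(\sigma^d)$ of $\pi/4 + \pi\Z$.
Subtracting $\xi_*$ gives
\begin{equation}\label{eq:lattice}
c_j/\sigma = \pi N_j + O(\sigma^d)
\end{equation}
with integers $|N_j| \leq 1/\sigma_1$.
By \eqref{eq:xi}, these integers do not change with time.
The gradient of $P$ near $c/\sigma$ is $O(\sigma^{1-d})$, so $P(c/\sigma) = \pi^d P(N) + O(\sigma)$.
Now \eqref{eq:g3} forces $N_k = 1$ and $P(N) = 0$.
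Hence $N_0 \geq 1$, and $B(N)$ lies in some $A_j$.
We put one such $j$ into $J$ for each of the finitely many possible $N$.

By \eqref{eq:lattice} we have $3\sigma \leq c_0 \leq 1$ and $|c_i/c_0 - N_i/N_0| \leq 1/N_0$ for $1 \leq i \leq p$.
The update $a_i' = (1-c_0)a_i + c_0 (c_i/c_0)$ is a convex combination.
So $a_t \in B(N)$ for all large $t$.

\emph{The first item.}
Choose $N_0,\dots,N_p$ with $B(N) \subseteq A$, and extend them to an integer zero of $P$ with $N_k = 1$.
Choose an initial value $0 < \sigma < \sigma_0/2$ with $1/\eps \in \pi/4 + \pi\N$ and $|\pi\sigma N_j| \leq 1/2$ for all $j$.
Write $\eps_0$ for this value of $\eps$.
Start from
\[
c_j = \pi\sigma N_j, \qquad a_i = N_i/N_0, \qquad z = 1, \qquad Y_j^\pm = J_0(\xi_j^\pm).
\]
This state is calibrated.
Follow a $\delta$-pseudo-orbit, where $\delta$ is small, and let $e_j$ be the deviation of $\xi_j$ from its initial value.
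As long as \eqref{eq:g1} holds and $\eps/\eps_0 \in [\frac12,2]$, the state stays calibrated, and \eqref{eq:xi} and \eqref{eq:calibrated} give
\[
e_j' = e_j - \eps^{11}\bigl(\tfrac{2}{\pi}\sin(1)\sin(2e_j) + O(\eps_0)\bigr).
\]
So the bounds $|e_j| \leq C'\eps_0$ are preserved, for a suitable constant $C'$.
They imply that $\eps/\eps_0 = 1 + O(\eps_0^2)$, that $\beta_j = O(\eps)$, and that \eqref{eq:lattice} holds.
The convex combination above then keeps $a_t$ in $B(N)$.
Also $|Y_j^\pm| \leq 3/2$ and $P(c/\sigma) = O(\sigma)$.
Thus \eqref{eq:g1}--\eqref{eq:g3} hold with a margin that is independent of $t$ and of small $\delta$.
This closes the induction on $t$.
\end{proof}

\section{Robust Instances of the Polynomial Problem}\label{sec:assembly}

We now prove the implication $(1) \Rightarrow (3)$ of Theorem \ref{thm:char} for loops of bounded degree.

\begin{proposition}\label{prop:poly}
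Let $U \subseteq [0,1]^m$ be $\emptyset'$-open.
There are loops $L_\lambda$, for $\lambda \in [0,1]^m$, whose coefficients are rational affine functions of $\lambda$, such that:
\begin{enumerate}
\item Every $L_\lambda$ is trapped.
\item If $\lambda \in U$, then $L_\lambda$ is stably trapped.
\item If $\lambda \notin U$, then $L_\lambda$ is a coefficientwise limit of escaping loops.
\end{enumerate}
The sizes of all these loops are bounded in terms of $m$.
\end{proposition}
\begin{proof}
Write $U$ as in \eqref{eq:normalform}.
Corollary \ref{cor:novikov} assigns a complex to $M_j$.
Let $(\Pi^j,\Gamma^j)$ be its plant and $\delta_j$ its tolerance.

Consider all pairs of polynomial maps of the same format as a plant, with degree at most $2s+3$.
We write them as $(\Pi_\alpha,\Gamma_\alpha)$, where $\alpha \in \R^{p_0}$ is the coefficient vector of the difference from the pair $\Pi_0(w,u) = (x,\Phi_0(v))$, $\Gamma_0 = 0$.
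Each plant corresponds to a rational point of $(-1,1)^{p_0}$.
Around the $j$th such point we compute an open rational box $B_j \subseteq (-2,2)^{p_0}$ such that
\[
|\Pi_\alpha - \Pi^j| \leq \delta_j/2 \quad\text{and}\quad |\Gamma_\alpha - \Gamma^j| \leq \delta_j/2
\]
on $\cW \times [-2,2]^{12}$ for all $\alpha \in B_j$.
Apply Proposition \ref{prop:select} to the boxes $A_j = B_j \times I_j \times I_j$, and write $a = (\alpha,\lambda^-,\lambda^+)$.

We obtain $L_\lambda$ by adding to the resulting loop the variables $w$ and $\psi$, the updates
\[
w' = \Pi_\alpha(w,\Re\zeta), \qquad \psi' = \Psi_0(\psi),
\]
and the guard conditions
\[
w \in \cW, \qquad \psi \in \cC, \qquad \Gamma_\alpha(w,\Re\zeta) \geq 0, \qquad \lambda^- \leq \lambda \leq \lambda^+ .
\]

For the first item, take a fixed point with $a = (0,\lambda,\lambda)$ from Proposition \ref{prop:select}(3).
Set all new variables that range over $\Ann$ to $1$, and the others to $0$.
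This is a fixed point in the guard.
Let $\psi^*$ be its $\psi$-component.

Let $\lambda \in U$.
Choose $j$ such that $\lambda \in I_j$ and $M_j$ does not halt.
The $j$th complex is then not contractible.
Choose a non-empty open set $A \subseteq A_j$ on whose closure $\lambda^- < \lambda < \lambda^+$.
Let $I$ be the product of the state from Proposition \ref{prop:select}(1), the set $\iota(X)$ of the $j$th plant, and $\psi^*$.
Consider a continuous family of $\delta$-pseudo-orbits from $I$, with $\delta$ small.
Then $a_t \in A$ for all $t$, and the guard of Proposition \ref{prop:select} holds with a margin.
The points $\psi_t$ stay in a fixed compact subset of the interior of $\cC$.
By \eqref{eq:newton}, $u_t = \Re\zeta_t$ starts at $\mathbf{1}$ and moves by $O(\delta)$ per step.
Moreover, $|w_{t+1} - \Pi^j(w_t,u_t)| \leq \delta + \delta_j/2 \leq \delta_j$ wherever $w_t \in \cW$.
So Proposition \ref{prop:trapped} applies.
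It yields a member of the family along which $\Gamma_{\alpha_t} \geq hr/2 - \delta_j/2 > 0$, and along which all other guard conditions hold with a uniform margin.
Hence $L_\lambda$ is stably trapped.

Let $\lambda \notin U$.
Replace the guard condition $\sigma \geq 0$ by $\sigma \geq \sigma_1$, where $\sigma_1 > 0$ is arbitrarily small.
Let $J$ be the finite set from Proposition \ref{prop:select}(2).
For each $j \in J$ with $\lambda \in I_j$, the machine $M_j$ halts, so the $j$th complex is contractible.
Replace $\Psi_0$ by an arbitrarily close map $\Psi$ from Proposition \ref{prop:steer} for these complexes, if there are any.
Suppose that the perturbed loop has an orbit in its guard.
Then there is $j \in J$ with $a_t \in A_j$ for all large $t$.
Since $I_j$ is a box containing $\lambda^-$ and $\lambda^+$, the guard forces $\lambda \in I_j$.
By the choice of $B_j$, a tail of the orbit contradicts Proposition \ref{prop:steer}.
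So the perturbed loop is escaping.
\end{proof}

\section{Robust Instances of the Quadratic Problem}\label{sec:quadratic}

We now complete the proof of Theorem \ref{thm:char}.
Let $(F,G)$ be a loop in variables $w \in \R^k$, of degree at most $d \geq 2$.
We simulate each of its steps by $d$ steps of a quadratic map.

The steps are counted by a vector $c \in \R^d$, with indices modulo $d$, and with the update
\[
c_{j+1}' = \Bigl(1 - \sum_{i \neq j} c_i\Bigr)^2 .
\]
This map sends the unit vector $e_j$ to $e_{j+1}$.
Its derivative at $e_j$ annihilates $e_j$ and has image $\R e_{j+1}$.
So its second iterate has zero derivative at each $e_j$, and the cycle $e_1,\dots,e_d$ is attracting.
A $\delta'$-pseudo-orbit from $e_1$, for small $\delta'$, stays within $O(\delta')$ of the exact orbit.
Choose an integer $M_0$ so large that every $c$ with $M_0|c_j(1-c_j)| \leq 1$ for all $j$ and $M_0|1 - \sum_j c_j| \leq 1$ lies in the basin of the cycle.

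For each monomial $w^\alpha$ of degree $2 \leq |\alpha| \leq d$ we introduce a variable $v_\alpha$.
We factor $w^\alpha = w_i w^\beta$ and put $v_\alpha' = w_i v_\beta$, where $v_\beta$ means $w^\beta$ if $|\beta| = 1$.
Replacing monomials by these variables turns $F$ and $G$ into affine maps $\tilde F(w,v)$ and $\tilde G(w,v)$.
Fix an integer $M$ that exceeds all $|G_i|$ on $[-3,3]^k$.
We use the update
\[
w' = w + c_d\,(\tilde F(w,v) - w).
\]
Finally we add test variables $\gamma$, whose new values are
\[
c_d\,(1 - \tilde G_i(w,v)/M), \qquad M_0\,c_j(1-c_j), \qquad M_0\Bigl(1 - \sum_j c_j\Bigr).
\]
This defines a quadratic map $\hat F$.
Its guard is the box
\[
|w_i| \leq 3, \qquad |v_\alpha| \leq 4^{|\alpha|}, \qquad |c_j| \leq 2, \qquad |\gamma_i| \leq 1 .
\]
A fixed rational rescaling of the coordinates turns this box into the unit cube, so we may regard $\hat F$ as an instance.
For fixed $M$, its coefficients are rational affine functions of those of $(F,G)$.

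Consider $d$ exact steps from a point of the box with $c = e_1$.
The component $w$ is unchanged during the first $d-1$ steps, after which $v_\alpha = w^\alpha$ for all $\alpha$.
The last step replaces $w$ by $F(w)$ and sets the first test variables to $1 - G_i(w)/M$.
All other new values of test variables are zero, and all new values of $v_\alpha$ satisfy $|v_\alpha| \leq \frac34 \cdot 4^{|\alpha|}$.
We call these $d$ steps a \emph{round}.

\begin{lemma}\label{lem:quadratic}
The instance $\hat F$ is trapped if and only if $(F,G)$ is trapped.
If $(F,G)$ is stably trapped, then so is $\hat F$.
\end{lemma}
\begin{proof}
By the description of a round, an orbit of $F$ in the guard lifts to an orbit of $\hat F$ in the box.
Conversely, consider an orbit of $\hat F$ in the box.
By the choice of $M_0$, its counter converges to the cycle.
So the orbit has an accumulation point with $c = e_1$.
The orbit of this point also lies in the box.
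Each of its rounds has $1 - G_i(w)/M \leq 1$, so it yields an orbit of $F$ in the guard.

Now let $I$ and $\delta \leq 1/2$ witness that $(F,G)$ is stably trapped.
Consider a continuous family of $\delta'$-pseudo-orbits of $\hat F$, starting from the points with $w \in I$, $v = 0$, $c = e_1$, and $\gamma = 0$.
Let $W_j \colon I \to \R^k$ be its $w$-component at time $dj$.
Let $\operatorname{pr}$ be the nearest-point projection onto the ball of radius $\delta$ about $0$, and define
\[
\tilde W_0 = W_0, \qquad \tilde W_{j+1} = F \circ \tilde W_j + \operatorname{pr} \circ\, (W_{j+1} - F \circ W_j).
\]
This is a continuous family of $\delta$-pseudo-orbits of $F$.
So some $a \in I$ has $G_i(\tilde W_j(a)) \geq \delta$ for all $i$ and $j$.

We show by induction that $W_j(a) = \tilde W_j(a)$, and that up to time $dj$ the pseudo-orbit from $a$ lies in the box with a uniform margin.
Suppose that this holds for $j$.
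Replace the counter at time $dj$ by $e_1$, which changes it by $O(\delta')$, and perform an exact round.
This round has a margin independent of $j$, since $F(W_j(a))$ is within $\delta$ of $\tilde W_{j+1}(a) \in [-2,2]^k$ and the test values lie in $[0,1-\delta/M]$.
As $\hat F$ is Lipschitz on bounded sets, the pseudo-orbit follows this round up to an error $O(\delta')$.
For small $\delta'$, it therefore keeps half the margin and satisfies $|W_{j+1}(a) - F(W_j(a))| \leq \delta$.
So $W_{j+1}(a) = \tilde W_{j+1}(a)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}, $(1) \Rightarrow (3)$]
Take the loops $L_\lambda$ of Proposition \ref{prop:poly}.
Let $d$ be the bound on the sizes given there.
Choose $M$ large enough for all $L_\lambda$ and all nearby loops.
The construction above turns $(L_\lambda)$ into a rational affine family $(f_\lambda)$, in a dimension bounded in terms of $m$.
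By Lemma \ref{lem:quadratic}, $f_\lambda$ is stably trapped for $\lambda \in U$.
For $\lambda \notin U$, it is trapped and is a limit of escaping instances, so it is a boundary instance.
Both properties persist if we add coordinates that are mapped to $0$.
This gives all larger dimensions.
\end{proof}

\section{On the Size of the Halting Sets}\label{sec:size}

We now prove Theorem \ref{thm:size}, using the usual construction of a $1$-generic real from the halting problem.
Let $V_0,V_1,\dots$ be an effective list of all effectively open subsets of $(0,1)$.
With a halting oracle we compute non-degenerate closed rational intervals $K_0 = [0,1], K_1, \dots$, each contained in the interior of its predecessor and at most half as long.
At stage $e$ we ask whether $V_e$ meets the interior of $K_e$.
If it does, we choose $K_{e+1} \subseteq V_e$.
Let $\lambda^*$ be the common point of the intervals.
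By construction, every effectively open set that omits $\lambda^*$ omits an open interval around $\lambda^*$.

The set $U = [0,1] \setminus \{\lambda^*\} = \bigcup_e ([0,1] \setminus K_e)$ is $\emptyset'$-open.
Take a family for $U$ as in Theorem \ref{thm:char}(3).
The first item of Theorem \ref{thm:size} holds, and $f_{\lambda^*}$ is a boundary instance.
Given a sound partial algorithm, consider the set of all $\lambda \in (0,1)$ such that the algorithm halts on some name of $f_\lambda$.
This set is effectively open and omits $\lambda^*$.
It therefore omits an open interval around $\lambda^*$, which proves the second item.
\qed

\end{document}
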